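\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\pN}{\textup{(N)}}
\newcommand{\pU}{\textup{(U)}}
\newcommand{\pI}{\textup{(I)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Generalized Absolute Value Equations without Sign Restrictions:
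Nonnegative Solutions, Complexity, and Inverse Nonnegativity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For \(B\geq0\), Sengar, Kumar and Deepmala (arXiv:2611.22598) proved that
\(Ax+B|x|=b\) is uniquely solvable, with a nonnegative solution, for all
\(b\geq0\) precisely when \([A-B,A+B]\) is inverse nonnegative. This answered a
question of Hlad\'ik. Here the same solvability property is characterized for
every real matrix \(B\). If \(k\) columns of \(B\) contain a negative entry, the
property holds if and only if \((A+B)^{-1}\geq0\) and a simplicial complex
defined by linear inequalities has nonzero reduced homology in dimension
\(k-1\). The second condition is the known spectral-radius inequality for
\(k=0\), and the disconnectedness of a graph for \(k=1\). It can be tested in
polynomial time for each fixed \(k\), with an exponent linear in \(k\). Under the
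Exponential Time Hypothesis this order is optimal, even for diagonal \(B\) with
diagonal entries \(\pm1\). The inverse-nonnegativity, spectral, and \(M\)-matrix
criteria are also extended to all \(B\). They characterize isotone dependence of
the solution on \(b\), and for \(n\geq2\) this agrees with the first property for
all \(A\) exactly when \(B\geq0\). In that case, both existence and uniqueness
can be deleted from the hypothesis of the earlier theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Two matrices \(A,B\in\R^{n\times n}\) determine the piecewise linear mapping
\(F(x)=Ax+B|x|\) on \(\R^n\), in which \(|x|\) is taken componentwise. The
generalized absolute value equation (GAVE) with right-hand side \(b\in\R^n\) is
\begin{equation}\label{eq:gave}
F(x)=b,\qquad\text{that is,}\qquad Ax+B|x|=b.
\end{equation}
The choice \(B=I\) gives the absolute value equation (AVE). Both equations are
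closely tied to linear complementarity; see
\cite{MangasarianMeyer,CottlePangStone} and the survey \cite{Overview}.

Three properties of \eqref{eq:gave} are considered in this paper.
\begin{itemize}
\item[\pN] If \(b\geq0\), then no solution has a negative component.
\item[\pU] If \(b\geq0\), then the solution set consists of a single point, and
that point is nonnegative.
\item[\pI] Each \(b\in\R^n\) yields exactly one solution \(x(b)\), and this
solution is isotone in \(b\): if \(b\geq b'\), then \(x(b)\geq x(b')\).
\end{itemize}
Since \(F(0)=0\), property \pI{} implies \pU{}, which in turn implies \pN{}.
Property \pN{} asserts neither existence nor uniqueness.

For the AVE, Hlad\'ik \cite[Proposition~3.7]{Hladik} derived \pU{} from inverse
nonnegativity of \([A-I,A+I]\) and asked about the converse. Yadav and Dubey
confirmed it for \(n=2\) and for symmetric \(A\), as reported in \cite{SKD}. The
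full answer is due to Sengar, Kumar and Deepmala
\cite[Theorems~4.1 and~7.1]{SKD}. Assuming \(B\geq0\), they showed that \pU{} is
equivalent to inverse nonnegativity of \([A-B,A+B]\), and also to
\begin{equation}\label{eq:known}
R=(A+B)^{-1}\geq0,\qquad \rho(RB)<\tfrac12,
\end{equation}
where the last inequality says that \(I-2RB\) is a nonsingular \(M\)-matrix.
Endpoint and spectral criteria for inverse nonnegative interval matrices go back
to Kuttler \cite{Kuttler} and Rohn \cite{Rohn}.

The argument in \cite{SKD} depends on \(I-2RB\) being a \(Z\)-matrix, and the
statement itself does not survive the removal of the sign assumption. Once a
single column of \(B\) may contain negative entries, \eqref{eq:known} is neither
necessary nor sufficient for \pU{}; see Examples~\ref{ex:not-necessary}
and~\ref{ex:not-sufficient}. One can always decide \pU{} by inspecting the
\(2^n\) orthants. Moreover, for \(A+B=I\) the property amounts to strict
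semimonotonicity of \(A-B\), whose recognition was proved co-NP-complete by Tseng
\cite{Tseng}. These facts leave open what replaces \eqref{eq:known} in general,
and how far beyond \(B\geq0\) an efficient criterion can reach.

Both questions are answered here in terms of the number \(k\) of columns of
\(B\) that contain a negative entry. The contributions are the following.

\begin{enumerate}
\item Property \pU{} is characterized for all \(A\) and \(B\)
(Theorem~\ref{thm:main}). The spectral inequality in \eqref{eq:known} is replaced
by the nonvanishing of one Betti number of an explicit simplicial complex, and
\eqref{eq:known} is the case \(k=0\).

\item The criterion is decided in time \((n+1)^{O(k)}L^{O(1)}\), where \(L\) is
the input length (Theorem~\ref{thm:algorithm}). Under the Exponential Time
Hypothesis, the exponent cannot be lowered to \(o(k)\), however the negative
entries are distributed among the rows (Theorem~\ref{thm:reduction} and
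Corollary~\ref{cor:hard}).

\item The matrix conditions of \cite{SKD} are extended to arbitrary \(B\), where
they characterize \pI{} and reduce to one linear feasibility problem
(Theorem~\ref{thm:isotone}). For \(n\geq2\), the matrices \(B\) for which \pU{}
and \pI{} always agree are exactly the nonnegative ones
(Theorem~\ref{thm:sharp}).

\item For \(B\geq0\), and in particular for the AVE, the weak property \pN{}
already forces inverse nonnegativity of \([A-B,A+B]\)
(Corollary~\ref{cor:convex}).
\end{enumerate}

Several of the tools have precedents. The homology of a nerve was used to certify
coverage by de Silva and Ghrist \cite{deSilvaGhrist}, and to count holes in a
union of convex sets by Aronov et al.\ \cite{Aronov}. The observation made here is
that \pN{} is a covering problem in which the number of convex sets exceeds the
dimension by only \(k+1\), so that Alexander duality moves the computation to a
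low dimension. Reductions from the multicolored clique problem were applied to
piecewise linear functions by Froese et al.\ \cite{Froese}, with the dimension as
the parameter. The \(M\)-matrix criterion for \pI{} is a variant of the known
description of hidden Minkowski matrices
\cite{PangChandrasekaran,MorrisLawrence}; the relation is explained in
Remark~\ref{rem:hidden}.

Section~\ref{sec:preliminaries} fixes notation and lists the results that are
quoted. Section~\ref{sec:reduction} compares \pU{} with \pN{}. The main
characterization is proved in Section~\ref{sec:main}, and its complexity is
analyzed in Section~\ref{sec:complexity}. Property \pI{} is the subject of
Section~\ref{sec:isotone}, and closing comments are made in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:preliminaries}

Inequalities between vectors or matrices, strict or not, are read entry by entry.
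We write \(e\) for an all-ones vector, \(e_j\) for the \(j\)th unit vector, and
\(\rho(C)\) for the spectral radius of \(C\). For a scalar, vector, or matrix
\(X\), put \(X^+=(|X|+X)/2\) and \(X^-=(|X|-X)/2\). In this notation,
\begin{equation}\label{eq:F-minus}
F(x)=(A+B)x+2Bx^-.
\end{equation}
The set of diagonal matrices \(D\) with \(|D|\leq I\) is denoted by
\(\mathcal D\).

\begin{definition}
A square matrix \(C\) is inverse nonnegative if \(C^{-1}\) exists and is
nonnegative. A set of matrices, such as
\([\underline C,\overline C]=\{C:\underline C\leq C\leq\overline C\}\), is inverse
nonnegative if all its members are. A \(Z\)-matrix is a square matrix without
positive off-diagonal entries, and a nonsingular \(M\)-matrix is an inverse
nonnegative \(Z\)-matrix.
\end{definition}

\begin{lemma}[{\cite[Chapters~5 and~6]{BermanPlemmons}}]\label{lem:matrix}
Let \(C\) be a real square matrix.
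\begin{enumerate}
\item \(C\) is inverse nonnegative if and only if \(Cx\geq0\) implies \(x\geq0\).
\item If \(C=sI-Q\) with \(Q\geq0\), then the following are equivalent: \(C\) is
inverse nonnegative; \(\rho(Q)<s\); \(Cy>0\) for some \(y>0\).
\end{enumerate}
\end{lemma}

\begin{definition}
A function \(g:\R^d\to\R\) is sublinear if \(g(w+w')\leq g(w)+g(w')\) and
\(g(\lambda w)=\lambda g(w)\) for all \(w,w'\in\R^d\) and \(\lambda\geq0\). A
vector-valued mapping is sublinear if its components are.
\end{definition}

Sublinear functions are convex and continuous. The mapping \(F\) is sublinear
when \(B\geq0\).

\begin{definition}
A simplicial complex on a finite set \(V\) is a family of subsets of \(V\) that
is closed under taking subsets. The empty family and the family
\(\{\varnothing\}\) are both allowed. The nerve of sets \(W_i\), \(i\in V\), is
the complex consisting of \(\varnothing\) and all nonempty \(J\subseteq V\) with
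\(\bigcap_{i\in J}W_i\neq\varnothing\).
\end{definition}

The dimension of the \(r\)th reduced homology group of a complex or a space, over
the two-element field \(\mathbb F_2\), is denoted by \(\beta_r\). For a complex
\(\Delta\), these Betti numbers are obtained by linear algebra. Let \(f_r\) be the
number of \(r\)-element members of \(\Delta\). Let \(\partial_r\) be the matrix
over \(\mathbb F_2\) with a column for each such member, a row for each
\((r-1)\)-element subset of \(V\), and an entry \(1\) exactly where the row set is
contained in the column set; put \(\partial_0=0\). Then
\begin{equation}\label{eq:betti}
\beta_{r-1}(\Delta)=f_r-\rank\partial_r-\rank\partial_{r+1},\qquad r\geq0.
\end{equation}
In particular, \(\beta_{-1}(\Delta)\neq0\) if and only if
\(\Delta=\{\varnothing\}\). Also, \(\beta_0(\Delta)\neq0\) if and only if the
graph formed by the one- and two-element members of \(\Delta\) has at least two
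components.

\begin{lemma}[{Nerve theorem \cite[Corollary~4G.3]{Hatcher}}]\label{lem:nerve}
The union of finitely many open convex subsets of \(\R^d\) is homotopy equivalent
to their nerve.
\end{lemma}

\begin{lemma}[Combinatorial Alexander duality \cite{BjornerTancer}]
\label{lem:duality}
Let \(\mathcal N\) be a simplicial complex on a nonempty finite set \(V\), and let
\(\Delta=\{S\subseteq V:V\setminus S\notin\mathcal N\}\). Then
\(\beta_r(\mathcal N)=\beta_{|V|-r-3}(\Delta)\) for every \(r\).
\end{lemma}

An instance of \textsc{Multicolored Clique} is a graph
\((\mathcal V,\mathcal E)\) with a partition of \(\mathcal V\) into classes
\(\mathcal V_1,\ldots,\mathcal V_k\), such that no edge lies within a class. The
question is whether the graph has \(k\) pairwise adjacent vertices.

\begin{lemma}[{\cite[Chapters~13 and~14]{Cygan}}]\label{lem:clique}
\textsc{Multicolored Clique} is NP-hard, and it is W[1]-hard with respect to
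\(k\). If the Exponential Time Hypothesis (ETH) holds, it cannot be solved in time
\(\varphi(k)|\mathcal V|^{o(k)}\) for any computable function \(\varphi\).
\end{lemma}

\section{A reduction to the sign of the solutions}\label{sec:reduction}

We first show that, whatever the signs in \(B\), property \pU{} differs from
\pN{} only by a condition on one matrix.

\begin{proposition}\label{prop:reduction}
For \(A,B\in\R^{n\times n}\), the following statements are equivalent:
\begin{enumerate}
\item\label{it:r1} Property \pU{} holds.
\item\label{it:r2} Property \pN{} holds, and \eqref{eq:gave} is solvable for at
least one \(b>0\).
\item\label{it:r3} Property \pN{} holds, and \(A+B\) is inverse nonnegative.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly \ref{it:r1} implies \ref{it:r2}. Assume \ref{it:r2}. The set
\(\{x:F(x)>0\}\) is nonempty, open, and contained in the nonnegative orthant, so
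all its points are strictly positive. Let \(x^0\) be one of them; then
\((A+B)x^0>0\). Suppose that \((A+B)v\geq0\) and that \(v\) has a negative
component. For the largest \(\tau>0\) with \(x^0+\tau v\geq0\), the vector
\(x^0+\tau v\) has a zero component. On the other hand,
\[
F(x^0+\tau v)=(A+B)(x^0+\tau v)>0,
\]
a contradiction. Lemma~\ref{lem:matrix} now gives \ref{it:r3}.

Assume \ref{it:r3}, and let \(b\geq0\). The vector \((A+B)^{-1}b\) is nonnegative
and solves \eqref{eq:gave}. By \pN{}, every solution satisfies \((A+B)x=b\), so
there is no other.
\end{proof}

For sublinear mappings, even the solvability assumption is unnecessary. In the
next two statements, \pN{}, \pU{}, and \pI{} refer to the equation \(G(x)=b\).

\begin{lemma}\label{lem:onto}
Let \(G:\R^n\to\R^n\) be continuous and positively homogeneous. If
\(G(x)\geq G(x')\) implies \(x\geq x'\), then \pI{} holds.
\end{lemma}

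\begin{proof}
The hypothesis makes \(G\) injective. By invariance of domain
\cite[Theorem~2B.3]{Hatcher}, its image is open. The image is also a cone
containing \(G(0)=0\), so it equals \(\R^n\). The hypothesis now says that
\(G^{-1}\) is isotone.
\end{proof}

\begin{proposition}\label{prop:sublinear}
If \(G:\R^n\to\R^n\) is sublinear, then \pN{}, \pU{}, and \pI{} are equivalent.
\end{proposition}

\begin{proof}
Only the implication from \pN{} to \pI{} needs an argument. If
\(G(x)\geq G(x')\), then \(G(x-x')\geq G(x)-G(x')\geq0\), and \pN{} gives
\(x-x'\geq0\). Thus Lemma~\ref{lem:onto} applies.
\end{proof}

\begin{corollary}\label{cor:convex}
Let \(B\geq0\). Then each of \pN{}, \pU{}, and \pI{} for \eqref{eq:gave} is
equivalent to inverse nonnegativity of \([A-B,A+B]\).
\end{corollary}

\begin{proof}
The three properties agree by Proposition~\ref{prop:sublinear}. For \(C\) in the
interval, \(Cx\leq F(x)\), with equality for \(C=A+B\diag(\sgn x)\). Hence
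\(F(x)\geq0\) if and only if \(Cx\geq0\) for some \(C\) in the interval; this is
Gerlach's description of the solutions of interval inequalities \cite{Gerlach}.
By Lemma~\ref{lem:matrix}, \pN{} holds if and only if every such \(C\) is inverse
nonnegative.
\end{proof}

\section{Nonnegative solutions without sign restrictions}\label{sec:main}

Let \(A\) and \(B\) now be arbitrary. Denote by \(K\) the set of indices of the
columns of \(B\) that contain a negative entry, and let \(k=|K|\). Write \(x_K\)
for the corresponding subvector of \(x\), and \(B_K^-\) for the corresponding
\(n\times k\) submatrix of \(B^-\). For \((x,t)\in\R^n\times\R^k\), define
\begin{equation}\label{eq:g}
g(x,t)=
\begin{pmatrix}
Ax+B^+|x|-B_K^-t\\ t-x_K\\ t+x_K
\end{pmatrix}\in\R^{n+2k}.
\end{equation}
The components \(g_1,\ldots,g_{n+2k}\) are sublinear, although \(F\) need not be.
When \(k=0\), the variable \(t\) is absent and \(g=F\). Let
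\(V=\{0,1,\ldots,n+2k\}\); the additional index \(0\) will represent the
nonnegative orthant.

\begin{definition}\label{def:complex}
A set \(J\subseteq V\) is feasible if both of the following conditions hold.
\begin{itemize}
\item[(a)] The system \(g_i(x,t)<0\), \(i\in J\setminus\{0\}\), has a solution.
\item[(b)] If \(0\in J\), then the system \(g_i(x,t)\leq0\),
\(i\in J\setminus\{0\}\), has a solution with \(x\geq0\) and \(e^Tx=1\).
\end{itemize}
The deletion complex of \((A,B)\) is
\[
\Delta(A,B)=\{S\subseteq V: V\setminus S\text{ is not feasible}\}.
\]
\end{definition}

Subsets of feasible sets are feasible, so \(\Delta(A,B)\) is a simplicial
complex. Its role is explained by a covering lemma.

\begin{lemma}\label{lem:cover}
Let \(d\geq1\) and \(m\geq0\), and let \(\gamma_i\), \(i\in\Lambda\), be sublinear
functions on \(\R^d\), where \(|\Lambda|=d+m+1\). Let \(\Delta\) consist of the
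sets \(S\subseteq\Lambda\) for which the system \(\gamma_i(w)<0\),
\(i\in\Lambda\setminus S\), has no solution. Then \(w=0\) is the only solution of
\(\gamma_i(w)\geq0\), \(i\in\Lambda\), if and only if
\(\beta_{m-1}(\Delta)\neq0\).
\end{lemma}

\begin{proof}
Each \(W_i=\{w:\gamma_i(w)<0\}\) is an open convex cone that omits the origin.
Let \(W\) be the union and \(\mathcal N\) the nerve of these sets. The system
\(\gamma_i(w)\geq0\), \(i\in\Lambda\), has only the zero solution if and only if
\(W\) contains the unit sphere \(\mathbb S^{d-1}\).

An open subset of \(\mathbb S^{d-1}\) has \(\beta_{d-1}\neq0\) if and only if it
is the whole sphere. This is evident for \(d=1\). For \(d\geq2\), every component
of a proper open subset is a noncompact connected \((d-1)\)-manifold, whose
homology in dimension \(d-1\) vanishes \cite[Proposition~3.29]{Hatcher}.

Radial projection is a homotopy equivalence from \(W\) to
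\(W\cap\mathbb S^{d-1}\). Lemmas~\ref{lem:nerve} and~\ref{lem:duality} therefore
give
\[
\beta_{d-1}(W\cap\mathbb S^{d-1})=\beta_{d-1}(\mathcal N)
=\beta_{|\Lambda|-d-2}(\Delta)=\beta_{m-1}(\Delta),
\]
which completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let \(A,B\in\R^{n\times n}\), and let \(k\) be the number of columns of \(B\) that
contain a negative entry. The following statements are equivalent:
\begin{enumerate}
\item Property \pU{} holds.
\item Property \pN{} holds, and \eqref{eq:gave} is solvable for at least one
\(b>0\).
\item The matrix \(A+B\) is inverse nonnegative, and
\(\beta_{k-1}(\Delta(A,B))\neq0\).
\end{enumerate}
Moreover, \pN{} by itself is equivalent to \(\beta_{k-1}(\Delta(A,B))\neq0\).
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduction}, it suffices to prove the last assertion. For
\(\varepsilon>0\), supplement \eqref{eq:g} with the sublinear function
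\[
g_0(x,t)=e^Tx^--\varepsilon e^Tx,
\]
and consider the system
\begin{equation}\label{eq:reverse}
g_i(x,t)\geq0,\qquad i\in V.
\end{equation}

We first relate \eqref{eq:reverse} to \pN{}. Suppose that \pN{} holds and that
\((x,t)\) solves \eqref{eq:reverse}. Then \(t\geq|x_K|\), and hence
\begin{equation}\label{eq:lift}
F(x)=Ax+B^+|x|-B_K^-|x_K|\geq Ax+B^+|x|-B_K^-t\geq0.
\end{equation}
Thus \(x\geq0\). The inequality \(g_0(x,t)\geq0\) becomes
\(-\varepsilon e^Tx\geq0\), so \(x=0\). Now \(t\geq0\), and \eqref{eq:lift} gives
\(B_K^-t\leq0\). As \(B_K^-\) is nonnegative and has no zero column, \(t=0\).
Therefore \eqref{eq:reverse} has only the zero solution, for every
\(\varepsilon>0\). If instead \pN{} fails, choose \(x\) with \(F(x)\geq0\) and
\(x^-\neq0\). Then \((x,|x_K|)\) is a nonzero solution of \eqref{eq:reverse} for
all sufficiently small \(\varepsilon>0\).

We next show that, for all sufficiently small \(\varepsilon>0\) and all
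\(J\subseteq V\),
\begin{equation}\label{eq:stable}
J\text{ is feasible}\quad\Longleftrightarrow\quad
\text{the system }g_i(x,t)<0,\ i\in J,\text{ has a solution}.
\end{equation}
If \(0\notin J\), this is the definition. If (a) fails, both sides are false. It
remains to treat the case in which \(0\in J\) and (a) is satisfied by some point
\(w^0\in\R^{n+k}\).

Suppose that (b) is satisfied by a point \(w\). For \(\delta>0\) and
\(i\in J\setminus\{0\}\), sublinearity gives
\[
g_i(w+\delta w^0)\leq g_i(w)+\delta g_i(w^0)<0.
\]
Since \(g_0(w)=-\varepsilon\), we also have \(g_0(w+\delta w^0)<0\) for small
\(\delta\). Both sides of \eqref{eq:stable} are then true.

Suppose that (b) fails, and put
\[
\mu_J=\inf\{e^Tx^-:\ e^Tx=1,\ g_i(x,t)\leq0\text{ for }i\in J\setminus\{0\}\},
\]
with \(\inf\varnothing=+\infty\). Here a nonnegative convex piecewise linear
function is minimized over a polyhedron, so the infimum is attained if it is
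finite. The failure of (b) thus gives \(\mu_J>0\). A solution of the strict
system in \eqref{eq:stable} satisfies \(\varepsilon e^Tx>e^Tx^-\geq0\). After
scaling it so that \(e^Tx=1\), we obtain \(\mu_J<\varepsilon\). Hence both sides
of \eqref{eq:stable} are false when \(\varepsilon\leq\mu_J\). There are finitely
many sets \(J\), so \eqref{eq:stable} is proved.

Finally, apply Lemma~\ref{lem:cover} to the functions \(g_i\), \(i\in V\), with
\(d=n+k\) and \(m=k\); note that \(|V|=d+k+1\). For small \(\varepsilon\), the
complex in that lemma is \(\Delta(A,B)\), by \eqref{eq:stable}. Thus
\(\beta_{k-1}(\Delta(A,B))\neq0\) if and only if \eqref{eq:reverse} has only the
zero solution. For small \(\varepsilon\), the latter statement is equivalent to
\pN{}.
\end{proof}

The first two values of \(k\) give criteria that can be stated without homology.

\begin{corollary}\label{cor:small}
Suppose that \(R=(A+B)^{-1}\) exists and is nonnegative.
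\begin{enumerate}
\item If \(k=0\), then \(\beta_{-1}(\Delta(A,B))\neq0\) if and only if
\(\rho(RB)<\frac12\). Thus Theorem~\ref{thm:main} contains the criterion
\eqref{eq:known} of \cite{SKD}.
\item Let \(k=1\). Form the graph whose vertices are the \(i\in V\) for which
\(V\setminus\{i\}\) is not feasible, and whose edges are the pairs \(\{i,j\}\) for
which \(V\setminus\{i,j\}\) is not feasible. Then \pU{} holds if and only if this
graph has at least two components.
\end{enumerate}
\end{corollary}

\begin{proof}
The second assertion follows from Theorem~\ref{thm:main} and the description of
\(\beta_0\) after \eqref{eq:betti}.

Let \(k=0\). The condition \(\beta_{-1}(\Delta(A,B))\neq0\) means that \(V\) is
not feasible, while each \(V\setminus\{i\}\) is. Condition (b) fails for \(V\),
because \(x\geq0\) and \((A+B)x\leq0\) imply \(x=0\). For \(i\geq1\), a positive
multiple of \(Re_i\) satisfies (b) for \(V\setminus\{i\}\). Consequently,
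\(\beta_{-1}(\Delta(A,B))\neq0\) if and only if \(F(x)<0\) has a solution.

If \(F(x)<0\), then \((A+B)x<0\) by \eqref{eq:F-minus}, so \(y=-x>0\). Hence
\((A-B)y=-F(x)>0\), and multiplication by \(R\) gives \((I-2RB)y>0\). By
Lemma~\ref{lem:matrix}, \(\rho(2RB)<1\). Conversely, if \(\rho(2RB)<1\), then
\(y=(I-2RB)^{-1}Re\) is nonnegative and \(F(-y)=-(A-B)y=-e\).
\end{proof}

The next two examples show that the spectral inequality cannot be retained for
\(k=1\).

\begin{example}\label{ex:not-necessary}
Let
\[
A=\begin{pmatrix}-1&1\\1&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
R=(A+B)^{-1}=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Here \(k=1\), and
\[
g_1=|x_1|-x_1+x_2,\qquad g_2=x_1-t,\qquad g_3=t-x_2,\qquad g_4=t+x_2.
\]
The identities \(g_1+g_2+g_3=|x_1|\) and \(g_2+g_4=e^Tx\) show that
\(\{1,2,3\}\) and \(\{0,2,4\}\) are not feasible. There are five maximal subsets
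of \(V\) containing neither of them, and the following points \((x_1,x_2,t)\)
show that all five are feasible:
\[
\begin{array}{c|ccccc}
J&\{0,1,3,4\}&\{2,3,4\}&\{0,2,3\}&\{1,2,4\}&\{0,1,2\}\\ \hline
\text{(a)}&(0,-1,-2)&(-2,0,-1)&(-2,0,-1)&(0,-2,1)&(0,-2,1)\\
\text{(b)}&(1,0,0)&&(0,1,0)&&(1,0,1)
\end{array}
\]
The graph in Corollary~\ref{cor:small} therefore consists of the disjoint edges
\(\{0,4\}\) and \(\{1,3\}\), and \pU{} holds. However, \(\rho(RB)=1\). Unique
solvability also fails outside the nonnegative orthant: both \((0,3)^T\) and
\((-2,-1)^T\) are solutions for \(b=(3,-3)^T\).
\end{example}

\begin{example}\label{ex:not-sufficient}
Let
\[
B=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad A=I-B.
\]
Then \(k=1\), \(R=I\), and \(\rho(RB)=0\), so \eqref{eq:known} is satisfied. Yet
\(x=(-1,0)^T\) is a solution for \(b=(1,2)^T\), and \pU{} fails.
\end{example}

\section{Complexity of recognition}\label{sec:complexity}

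Although \(\Delta(A,B)\) may have exponentially many members, only those with
\(k\) or \(k+1\) elements enter the criterion.

\begin{theorem}\label{thm:algorithm}
Let \(A\) and \(B\) be rational, with total encoding length \(L\). Property \pU{}
can be decided by one matrix inversion, at most \(2\binom{n+2k+2}{k+1}\) linear
feasibility problems, and two rank computations over \(\mathbb F_2\). The total
time is \((n+1)^{O(k)}L^{O(1)}\), which is polynomial for each fixed \(k\).
\end{theorem}

\begin{proof}
Since \(B^+\geq0\), solvability of the systems in Definition~\ref{def:complex} is
unaffected if \(|x|\) is replaced by a new vector \(\xi\) subject to
\(-\xi\leq x\leq\xi\). By homogeneity, the inequalities \(g_i<0\) in (a) may be
replaced by \(g_i\leq-1\). Membership of a set in \(\Delta(A,B)\) is thus decided
by at most two linear feasibility problems of size polynomial in \(L\).

By \eqref{eq:betti}, it is enough to test the subsets of \(V\) with \(k\) or
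\(k+1\) elements. Their number is
\[
\binom{n+2k+1}{k}+\binom{n+2k+1}{k+1}=\binom{n+2k+2}{k+1}\leq(3n+2)^{k+1}.
\]
The matrices \(\partial_k\) and \(\partial_{k+1}\) have at most \((3n+2)^{k+1}\)
rows and columns, and their ranks are found by Gaussian elimination. Together
with the test of \((A+B)^{-1}\geq0\), this decides \pU{} by
Theorem~\ref{thm:main}.
\end{proof}

We now show that the dependence on \(k\) belongs to the problem and not to the
method. The matrix \(E\) below prescribes the positions of the negative entries.

\begin{theorem}\label{thm:reduction}
Let \(k\geq2\), and let \(E\in\{0,1\}^{k\times k}\) have no zero column. Given
\(E\) and an instance \((\mathcal V,\mathcal E)\) of \textsc{Multicolored Clique}
with \(k\) classes, one can construct in polynomial time a rational matrix \(A\)
of order \(n=1+|\mathcal V|+|\mathcal E|+k\) with the following properties. For
\[
B=\begin{pmatrix}I_{n-k}&0\\0&-E\end{pmatrix},
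\]
the matrix \(A+B\) is inverse nonnegative, and \pU{} fails if and only if the
graph has a clique with \(k\) vertices.
\end{theorem}

\begin{proof}
Put \(\kappa=\binom k2\), and write vectors of \(\R^n\) as
\(u=(s,p,y,z)\in\R\times\R^{\mathcal V}\times\R^{\mathcal E}\times\R^k\). Define
the linear forms
\begin{align*}
r_i&=s+\sum_{v\in\mathcal V_i}p_v, & c_i&=r_i+2e^Tz &&(1\leq i\leq k),\\
a_v&=c_i-p_v\quad(v\in\mathcal V_i), & h_{vw}&=a_v+a_w-s &&(vw\in\mathcal E).
\end{align*}
For an edge \(vw\) between \(\mathcal V_i\) and \(\mathcal V_j\),
\begin{equation}\label{eq:h}
h_{vw}=s+4e^Tz+\sum_{v'\in(\mathcal V_i\cup\mathcal V_j)\setminus\{v,w\}}p_{v'}.
\end{equation}
Hence the matrix \(T\) defined by
\[
Tu=\Bigl(\tfrac12\bigl(s+\kappa^{-1}e^Ty\bigr),\ \tfrac12p,\ \tfrac12(y+h),\ z+r\Bigr)
\]
is nonnegative. It is also nonsingular. Indeed, \(Tu=0\) gives in turn \(p=0\),
\(z=-se\), \(y=(4k-1)se\), and \(s\bigl(1+(4k-1)|\mathcal E|/\kappa\bigr)=0\), so
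\(u=0\).

Set \(A=2T^{-1}-B\). Then \((A+B)^{-1}=T/2\geq0\), and \pU{} is equivalent to
\pN{} by Proposition~\ref{prop:reduction}. Under the substitution \(x=-Tu\),
formula \eqref{eq:F-minus} becomes \(F(x)=2\bigl(B(Tu)^+-u\bigr)\). For real
\(\alpha\) and \(\gamma\), the inequality \(\alpha\leq\frac12(\alpha+\gamma)^+\)
is equivalent to \(\alpha\leq\gamma^+\). Therefore \(F(x)\geq0\) if and only if
\begin{equation}\label{eq:gadget}
s\leq\kappa^{-1}(e^Ty)^+,\qquad p\leq0,\qquad y\leq h^+,\qquad z\leq-E(z+r)^+.
\end{equation}
We must show that a clique with \(k\) vertices exists if and only if
\eqref{eq:gadget} has a solution for which \(Tu\) has a positive component.

Suppose that such a clique is given. It has one vertex in each class. Let \(s=1\)
and \(z=0\). Put \(p_v=-1\) on the vertices and \(y_{vw}=1\) on the edges of the
clique, and let the other entries of \(p\) and \(y\) be zero. Then \(r=0\),
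\(e^Ty=\kappa\), and \(h_{vw}=1\) on the edges of the clique. Thus
\eqref{eq:gadget} holds, and the first component of \(Tu\) is \(1\).

Conversely, let \(u\) satisfy \eqref{eq:gadget}, and let \(Tu\) have a positive
component. Note that \(p\leq0\) and \(z\leq0\). If \(s\leq0\), then \eqref{eq:h}
gives \(h\leq0\), so \(y\leq0\), \(u\leq0\), and \(Tu\leq0\). Hence \(s>0\), and
we scale \(u\) so that \(s=1\).

Every column sum of \(E\) is at least \(1\). Summing the last group of
inequalities in \eqref{eq:gadget} gives, for each \(i\),
\[
e^Tz\leq-e^T(z+r)^+\leq-(z_i+r_i).
\]
Adding the inequality \(e^Tz\leq z_i\), we obtain \(c_i\leq0\). Let
\(\mathcal P_i=\{v\in\mathcal V_i:a_v>0\}\). If \(\mathcal P_i\) is nonempty, then
\begin{equation}\label{eq:mass}
\sum_{v\in\mathcal V_i}a_v^+
=|\mathcal P_i|\,c_i-\sum_{v\in\mathcal P_i}p_v
\leq c_i-\sum_{v\in\mathcal V_i}p_v=1+2e^Tz\leq1.
\end{equation}
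The bound \(\sum_{v\in\mathcal V_i}a_v^+\leq1\) is trivial if \(\mathcal P_i\) is
empty. In particular, \(0\leq a_v^+\leq1\) for all \(v\), and so
\(h_{vw}\leq a_v^++a_w^+-1\leq a_v^+a_w^+\) for every edge. By \eqref{eq:gadget}
and \eqref{eq:mass},
\[
\kappa\leq e^Ty\leq\sum_{vw\in\mathcal E}a_v^+a_w^+
\leq\sum_{i<j}\Bigl(\sum_{v\in\mathcal V_i}a_v^+\Bigr)
\Bigl(\sum_{w\in\mathcal V_j}a_w^+\Bigr)\leq\kappa.
\]
Equality holds throughout. The last equality shows that every \(\mathcal P_i\) is
nonempty. The one before it shows that, for \(i\neq j\), each vertex of
\(\mathcal P_i\) is adjacent to each vertex of \(\mathcal P_j\). Choosing one
vertex from every \(\mathcal P_i\) produces the clique.
\end{proof}

\begin{corollary}\label{cor:hard}
Deciding \pU{} is co-NP-complete on each of the following classes of rational
instances:
\begin{enumerate}
\item \(B\) is diagonal, with diagonal entries \(\pm1\);
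\item all negative entries of \(B\) lie in one row.
\end{enumerate}
On either class, deciding whether \pU{} fails is W[1]-hard with respect to \(k\).
Under ETH, it cannot be done in time \(\varphi(k)L^{o(k)}\) for any computable
function \(\varphi\).
\end{corollary}

\begin{proof}
Inverse nonnegativity of \(A+B\) is checked in polynomial time. A failure of
\pN{} is certified by an index \(j\) and a diagonal matrix \(D\) with \(|D|=I\)
for which the linear system \((A+BD)x\geq0\), \(Dx\geq0\), \(x_j\leq-1\) is
solvable. By Proposition~\ref{prop:reduction}, the problem is in co-NP. The lower
bounds follow from Lemma~\ref{lem:clique} and Theorem~\ref{thm:reduction}, with
\(E=I\) and \(E=e_1e^T\), respectively. In both cases exactly \(k\) columns of
\(B\) contain a negative entry.
\end{proof}

\begin{remark}
Theorem~\ref{thm:reduction} covers every arrangement of the negative entries.
Suppose that they are permitted only in a given set of positions, which meets
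\(k\) columns. Select one position in each of these columns. The selected
positions occupy at most \(k\) rows, so permutations of the equations and of the
variables move them into the last \(k\times k\) block, where they define a matrix
\(E\) as in the theorem. Such permutations preserve \pU{}, and so does appending
independent equations \(x_j=b_j\). Thus the construction fits into the given
positions whenever the order is at least \(1+|\mathcal V|+|\mathcal E|+k\).
\end{remark}

\begin{remark}
For \(A=(I+M)/2\) and \(B=(I-M)/2\), equation \eqref{eq:gave} reads
\(x^+=Mx^-+b\). Property \pU{} then says that the linear complementarity problem
with data \((M,b)\) has only the zero solution for all \(b\geq0\), which means
that \(M\) is strictly semimonotone \cite[Section~3.9]{CottlePangStone}. After
positive scaling, the diagonal entries of \(M\) are at most \(1\). Hence
Theorem~\ref{thm:algorithm} recognizes strict semimonotonicity in polynomial time
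when the positive off-diagonal entries of \(M\) lie in a bounded number of
columns.
\end{remark}

\section{Inverse nonnegativity and isotone solutions}\label{sec:isotone}

It remains to see what becomes of the three matrix conditions in
\cite[Theorem~7.1]{SKD}. For general \(B\), the interval is replaced by the family
\(\{A+BD:D\in\mathcal D\}\), and \((A+B)^{-1}\) is replaced by the solution of a
matrix absolute value equation.

\begin{theorem}\label{thm:isotone}
For \(A,B\in\R^{n\times n}\), the following statements are equivalent:
\begin{enumerate}
\item\label{it:i1} Property \pI{} holds.
\item\label{it:i2} The matrix \(A+BD\) is inverse nonnegative for every
\(D\in\mathcal D\).
\item\label{it:i3} There is a matrix \(Y\geq0\) such that \(YA+|YB|=I\) and
\(\rho(|YB|-YBD)<1\) for every \(D\in\mathcal D\).
\item\label{it:i4} There is a matrix \(Y\geq0\) such that \(Y(A+B)\) and
\(Y(A-B)\) are \(Z\)-matrices with positive column sums.
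\end{enumerate}
\end{theorem}

\begin{proof}
Assume \ref{it:i1}. Given \(D\in\mathcal D\) and \(v\in\R^n\), put \(x=D|v|+v\)
and \(x'=D|v|-v\). A componentwise check gives \(|x|-|x'|=2Dv\), and so
\(F(x)-F(x')=2(A+BD)v\). If \((A+BD)v\geq0\), then \pI{} yields \(x\geq x'\), that
is, \(v\geq0\). By Lemma~\ref{lem:matrix}, \ref{it:i2} holds.

Conversely, assume \ref{it:i2}. For any \(x\) and \(x'\), there is a
\(D\in\mathcal D\) with \(|x|-|x'|=D(x-x')\), and then
\(F(x)-F(x')=(A+BD)(x-x')\). Hence \(F(x)\geq F(x')\) implies \(x\geq x'\), and
Lemma~\ref{lem:onto} gives \ref{it:i1}.

We next derive \ref{it:i3} and \ref{it:i4} from \ref{it:i2}. The transposed
mapping
\[
G(y)=A^Ty+|B^Ty|
\]
is sublinear regardless of the signs in \(B\). For each \(y\), it satisfies
\(G(y)=(A+BD)^Ty\) with \(D=\diag(\sgn B^Ty)\). Thus \(G(y)\geq0\) implies
\(y\geq0\), and \(G\) is bijective by Proposition~\ref{prop:sublinear}. Let the
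\(j\)th row of \(Y\) be the transpose of \(G^{-1}(e_j)\). Then \(Y\geq0\), no row
of \(Y\) is zero, and \(YA+|YB|=I\). For \(D\in\mathcal D\), it follows that
\begin{equation}\label{eq:QD}
Y(A+BD)=I-Q_D,\qquad\text{where } Q_D=|YB|-YBD\geq0.
\end{equation}
The vector \(w=(A+BD)^{-1}e\) is positive, and \((I-Q_D)w=Ye>0\).
Lemma~\ref{lem:matrix} gives \(\rho(Q_D)<1\), which proves \ref{it:i3}. In
particular, \(Y\) is nonsingular.

Now let \(z=-G^{-1}(-e)\). Then \(A^Tz-|B^Tz|=e\), so \(z^T(A\pm B)\geq e^T\).
Define \(p^T=z^TY^{-1}\). By \eqref{eq:QD} with \(D=I\),
\[
p^T=z^T(A+B)(I-Q_I)^{-1}\geq e^T,
\]
since \((I-Q_I)^{-1}\geq I\). Hence \(Y'=\diag(p)Y\) is nonnegative. The matrices
\(Y'(A\pm B)=\diag(p)(I-Q_{\pm I})\) are \(Z\)-matrices, and their column sums
are the entries of \(z^T(A\pm B)\). Thus \(Y'\) satisfies \ref{it:i4}.

Finally, suppose that \(Y\) satisfies \ref{it:i3} or \ref{it:i4}, and let
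\(D\in\mathcal D\). We claim that \(Y(A+BD)\) is a nonsingular \(M\)-matrix. Under
\ref{it:i3}, identity \eqref{eq:QD} holds with \(\rho(Q_D)<1\), and the claim
follows from Lemma~\ref{lem:matrix}. Under \ref{it:i4}, each column of
\(Y(A+BD)\) is a convex combination of the corresponding columns of \(Y(A+B)\)
and \(Y(A-B)\). Hence \(Y(A+BD)\) is a \(Z\)-matrix with positive column sums, and
Lemma~\ref{lem:matrix} applies to its transpose. In either case,
\[
(A+BD)^{-1}=\bigl(Y(A+BD)\bigr)^{-1}Y\geq0,
\]
and \ref{it:i2} holds.
\end{proof}

\begin{corollary}\label{cor:lp}
For all rational \(A\) and \(B\), property \pI{} can be decided in polynomial
time.
\end{corollary}

\begin{proof}
After scaling \(Y\), the column sums in statement~\ref{it:i4} may be required to
be at least \(1\). The statement is then a linear feasibility problem in the
entries of \(Y\).
\end{proof}

\begin{remark}\label{rem:hidden}
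If \(B\geq0\), the equation in statement~\ref{it:i3} forces \(Y=(A+B)^{-1}=R\).
Since \(0\leq RB(I-D)\leq2RB\), that statement becomes \eqref{eq:known}.

For general \(B\), statement~\ref{it:i2} implies \((A+BD)^{-1}e>0\) for all
\(D\in\mathcal D\). Positivity of this kind is known to characterize the
transposes of hidden Minkowski matrices, which are recognized by a linear program
for a common \(Z\)-matrix multiplier; see
\cite{PangChandrasekaran,MorrisLawrence,Morris} and
\cite[Theorem~3.15 and Proposition~3.16]{Klaus}. The existence of a multiplier in
statement~\ref{it:i4} therefore also follows from that theory. What
Theorem~\ref{thm:isotone} adds is that nonnegativity of the multiplier
corresponds exactly to \pI{}.
\end{remark}

The last result determines the range of validity of the equivalence between
\pU{} and inverse nonnegativity.

\begin{theorem}\label{thm:sharp}
Let \(n\geq2\) and \(B\in\R^{n\times n}\). Properties \pU{} and \pI{} are
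equivalent for every \(A\in\R^{n\times n}\) if and only if \(B\geq0\).
\end{theorem}

\begin{proof}
Sufficiency is part of Corollary~\ref{cor:convex}. Suppose that \(B\) has a
negative entry. Since \(n\geq2\), there is a permutation matrix \(P\) for which
\(PB\) has a negative off-diagonal entry. Let \(A=\varepsilon^{-1}P^T-B\) with
\(\varepsilon>0\). By \eqref{eq:F-minus}, equation \eqref{eq:gave} is equivalent
to
\[
x=\varepsilon Pb-2\varepsilon PBx^-.
\]
If \(2\varepsilon\|B\|_2<1\), the right-hand side is a contraction in \(x\), so
the solution is unique. For \(b\geq0\) it equals \(\varepsilon Pb\geq0\), and
\pU{} holds. On the other hand,
\[
\varepsilon^{-1}(A-B)^{-1}P^T=(I-2\varepsilon PB)^{-1}
=I+2\varepsilon PB+O(\varepsilon^2)
\]
has a negative entry for small \(\varepsilon\). Thus \(A-B\) is not inverse
nonnegative, and \pI{} fails by Theorem~\ref{thm:isotone}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

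The sign assumption on \(B\) has been removed from the characterization of
equations \(Ax+B|x|=b\) that have a single, nonnegative solution for each
\(b\geq0\). Without it, the four equivalent conditions of \cite{SKD} separate
into two groups. The inverse-nonnegativity, spectral, and \(M\)-matrix conditions
describe isotone dependence on \(b\) and remain decidable by linear programming.
The solvability condition is described by one Betti number of the deletion
complex. It is decidable in polynomial time when the number \(k\) of columns with
negative entries is bounded, and under ETH an exponent \(o(k)\) is impossible.
The best constant in the exponent has not been determined, and it would be of
interest to know whether the rank computations can be replaced by a pivoting
procedure.

\end{document}
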